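# A Short Proof of the Regret Bound for Reinforcement Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dann, Mansour, Mohri, Sekhari and Sridharan showed that optimistic model-based reinforcement learning with side observations has regret and cumulative certificate size $\widetilde O(\sqrt{MH^2T}+M\widehat SH^2)$, where $M$ is the size of the largest acyclic subgraph of the feedback graph. We give a short proof of this theorem for their algorithm. It covers the general form of the result, with first-order dependence on the return, stochastic graphs and biased observations, and it improves the logarithmic factors. A potential function bounds each certificate, which reduces the problem to counting along the trajectories actually played. The only outside result we use is Ville's maximal inequality.

## 1 Introduction

A reinforcement learning (RL) agent often learns about transitions that it did not execute. Dann et al. [7] describe such side observations by a feedback graph on state-action pairs. Their main theorem says that the optimistic algorithm ORLC [6], when given all observations, pays for the mas-number of this graph instead of the number of pairs.

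The algorithm needs almost no change, but its analysis is long. It converts empirical variances into true variances and sums them against visitation probabilities. This leads to real-valued weights on the graph, for which new combinatorial lemmas are needed. The authors avoid counting actual visits because the usual conversion would lose a factor $\sqrt H$. This raises the question:

> *Can the optimal dependence on the horizon be obtained by counting actual visits, as in bandits?*

We show that it can. The main step is to follow, in place of the gap $\overline V-\underline V$ between the algorithm's upper and lower value bounds, the potential

$$\Phi=\overline V-\underline V+\lambda\underline V^{\,2}.$$

In each Bellman backup, the quadratic term cancels the empirical variance in the bonus, so no true variance ever appears. The remaining exploration cost of an episode is the mean of a random variable in $[0,1]$. Replacing these means by their realized values costs a constant factor and an additive logarithm. After that, we need only one fact about sequences of vertices. Table 1 compares the two proofs.

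| | Proof in [7] | This proof |
|---|---|---|
| Concentration | Nine events, using results from [5, 6, 9, 12] | One supermartingale inequality, proved here |
| Bias | A separate de-biased model, with variance comparisons | A drift term in that inequality |
| Variance | Three lemmas from [6] and the law of total variance | One potential |
| Graph | Four lemmas, a weight threshold and three classes of pairs | One lemma on vertex sequences |

*Table 1: Ingredients of the two proofs.*

## 2 Background and Notation

**Episodic MDPs:** There is a finite set $\mathcal X$ of state-action pairs and a horizon $H$. A pair $x$ gives a reward in $[0,1]$ with mean $r(x)$. Its next state has law $P(x)$, supported on at most $\widehat S\le|\mathcal X|$ states. In episode $k$, the agent follows a deterministic time-dependent policy $\pi_k$ from a possibly adversarial initial state $s_{k,1}$. It plays the pairs $x_{k,1},\dots,x_{k,H}$.

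**Values, Regret and Certificates:** We write $V_h^\pi,Q_h^\pi$ for the value functions of $\pi$ and $V_h^\star,Q_h^\star$ for the optimal ones. All vanish at $h=H+1$. The regret is

$$R(T)=\sum_{k\le T}\big(V_1^\star-V_1^{\pi_k}\big)(s_{k,1}).$$

A *certificate* is an interval announced before episode $k$. It is valid if it contains both $V_1^{\pi_k}(s_{k,1})$ and $V_1^\star(s_{k,1})$. A cumulative IPOC bound [6] says that all certificates are valid and bounds their total length. It therefore also bounds the regret.

**Conventions:** For a distribution $p$ on states, $pf$ is the mean of $f$ under $p$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim$ hides only absolute constants.

## 3 MDPs with Feedback Graphs

We use the most general model of [7]. In episode $k$, a directed graph $G_k$ on $\mathcal X$ is drawn independently of the past and of $s_{k,1}$. It contains the edge $y\to x$ with probability $q(y,x)$, and we set $q(x,x)=1$.

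Playing $y$ reveals one observation $(x,r,s',\epsilon)$ for $x=y$ and one for each other out-neighbor $x$ of $y$. The bias bound $\epsilon$ is determined before the outcome $(r,s')$. Conditionally on everything preceding the outcomes of this step, including $G_k$,

$$|\mathbb E[r]-r(x)|\le\epsilon,\qquad \|\operatorname{law}(s')-P(x)\|_1\le\epsilon. \tag{1}$$

In particular, a $[0,1]$-valued function of $s'$ has bias at most $\epsilon/2$. The executed transition has $\epsilon=0$. Observations from the same step may be dependent.

**Graph Properties:** The *mas-number* $M(G)$ is the largest size of a vertex set that induces an acyclic subgraph of $G$, ignoring self-loops. Let $G_{\ge\nu}$ consist of the edges with $q\ge\nu$, and put

$$\bar M=\min_{\nu\in(0,1]}M(G_{\ge\nu})/\nu .$$

The minimum is attained at one of the finitely many positive values of $q$. For a fixed graph $G$, we have $\bar M=M(G)$.

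## 4 The Graph Regret Bound

We analyze Algorithm 4 of [7] with its original constants. It takes a tolerance $\delta\in(0,1]$ and value bounds that satisfy

$$Q_h^\star(x)\le Q_h^{\max}(x)\le H,\qquad \frac1{\widehat S}\vee\max_{s':\,P(s'|x)>0}V_{h+1}^\star(s')\le V_{h+1}^{\max}(x)\le H .$$

The default choice is $Q_h^{\max}=H-h+1$ and $V_{h+1}^{\max}=H$. The remark at the end of this section explains the floor $1/\widehat S$.

At the start of episode $k$, let $n=n_k(x)$ be the number of observations of $x$. Let $\widehat r,\widehat{r^2},\widehat P,\widehat\epsilon$ be their mean reward, mean squared reward, empirical next-state law and mean bias bound. If $n=0$, then $\widehat P$ is a point mass and the other statistics are zero. We suppress $k$ and $x$ when they are clear. Define

$$\widehat\sigma_r^2=\widehat{r^2}-\widehat r^{\,2},\qquad \widehat\sigma(f)^2=\widehat Pf^2-(\widehat Pf)^2,$$

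$$z=\ln\frac{5.2|\mathcal X|(4\widehat S+5H+7)}{\delta},\qquad \ell_n=z+1.4\ln\ln(e\vee2n),\qquad \phi=\phi(n)=1\wedge\sqrt{\frac{0.52\,\ell_n}{n}},$$

with $\phi(0)=1$.

> **Algorithm (optimistic model-based RL [7]).** In each episode, set $\overline V_{H+1}=\underline V_{H+1}=0$ and write $W_h=\overline V_h-\underline V_h$. For $h=H,\dots,1$ and each $x$, compute the bonus
> $$\psi=4\phi\Big(\widehat\sigma_r+\widehat\sigma(\overline V_{h+1})+2H\sqrt{\widehat\epsilon}\Big)+53\widehat SHV_{h+1}^{\max}(x)\phi^2+\frac{\widehat PW_{h+1}}H+(H+1)\widehat\epsilon$$
> and, clipping to $[0,Q_h^{\max}(x)]$, the bounds
> $$\overline Q_h(x)=\operatorname{clip}\big(\widehat r+\widehat P\,\overline V_{h+1}+\psi\big),\qquad \underline Q_h(x)=\operatorname{clip}\big(\widehat r+\widehat P\,\underline V_{h+1}-\psi\big).$$
> Choose $\pi_k(s,h)$ to maximize $\overline Q_h(s,\cdot)$. Let $\overline V_h(s)$ and $\underline V_h(s)$ be the values of $\overline Q_h$ and $\underline Q_h$ at that action. Announce $[\underline V_1(s_{k,1}),\overline V_1(s_{k,1})]$, play $\pi_k$, and add all observations to the statistics.

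Let $c_k=W_1(s_{k,1})$ be the length of the $k$th certificate. Given $T$, let $\epsilon_{\max}$ be the largest bias bound in the first $T$ episodes. Let $B\le H$ bound $Q_h^{\max}(x)$ and $V_{h+1}^{\max}(x)$ whenever some $\pi_k$ with $k\le T$, started at $s_{k,1}$, plays $x$ at step $h$ with positive probability.

**Theorem 1 (Cumulative IPOC and regret bound).** *With probability at least $1-\delta$, all certificates are valid and, for all $T$,*

$$R(T)\le\sum_{k\le T}c_k\lesssim\sqrt{\Lambda H\sum_{k\le T}V_1^{\pi_k}(s_{k,1})}+\Lambda\widehat SHB+H^2T\epsilon_{\max},\qquad \Lambda=\bar M\,\ell_{HT}\ln(eHT).$$

For a fixed graph and unbiased observations, this is $\widetilde O(\sqrt{MH^2T}+M\widehat SH^2)$, which is Theorem 1 of [7]. In general, $\Lambda\lesssim\bar ML^2$ for $L=\ln(e|\mathcal X|HT/\delta)$. We therefore also obtain their general Theorem 8, with $L^2$ in place of $L^3$ in the second term.

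The proof has three parts. The first two hold on an event $E$ of probability at least $1-\delta/2$, defined in Lemma 6.

**Lemma 2 (Correctness).** *On $E$, in every episode $k$ and for every $h$,*
$$\underline V_h\le V_h^{\pi_k}\le V_h^\star\le\overline V_h .$$

We measure the exploration cost of episode $k$ by

$$Z_k=\sum_{h=1}^H\Big(\phi\big(n_k(x_{k,h})\big)^2\wedge\frac1H\Big)\in[0,1],\qquad u_k=\mathbb E[Z_k\mid\text{earlier episodes},\,s_{k,1}].$$

**Lemma 3 (Tightness).** *On $E$, for all $k\le T$ and all $\lambda\in(0,1/H]$,*
$$c_k\lesssim\lambda HV_1^{\pi_k}(s_{k,1})+\big(1/\lambda+\widehat SHB\big)u_k+H^2\epsilon_{\max}.$$

**Lemma 4 (Counting).** *With probability at least $1-\delta/2$, we have $\sum_{k\le T}u_k\le11\Lambda$ for all $T$.*

Lemmas 2 and 3 are proved in Appendix A. The graph enters only in Lemma 4, which is proved in Appendix B.

*Proof of Theorem 1.* Lemma 2 gives validity and the first inequality. Put $\mathcal V=\sum_{k\le T}V_1^{\pi_k}(s_{k,1})$. Lemmas 3 and 4 give

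$$\sum_{k\le T}c_k\lesssim\lambda H\mathcal V+\Lambda/\lambda+\Lambda\widehat SHB+H^2T\epsilon_{\max}$$

for all $\lambda\in(0,1/H]$ simultaneously. Take $1/\lambda=H\vee\sqrt{H\mathcal V/\Lambda}$. The first two terms then total at most $2\sqrt{\Lambda H\mathcal V}+\Lambda H$, and $\Lambda H\le\Lambda\widehat SHB$. ∎

**Remark.** No floor on $V^{\max}$ is stated in [7], but one is used there when the reward error is absorbed into the bonus. Some floor is necessary. With $H=1$, $V_2^{\max}=0$ and a fair Bernoulli reward, a single observation gives $\psi=0$ and an invalid certificate. Our floor allows the default bonus of their Theorem 1, as well as the choice $V^{\max}=1$ in their dominating-set application.

## 5 Related Work

Feedback graphs were introduced for bandits by Mannor and Shamir [11], and the mas-number appears in the bounds of Alon et al. [1]. Lykouris et al. [10] analyze UCB by sorting its plays into layers. Wen et al. [16] show that the mas-number is unavoidable in contextual bandits with many contexts. For MDPs, the only earlier proof of the theorem that we know is that of Dann et al. [7].

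Our correctness argument follows the standard comparison with $V^\star$ [3, 6, 17]. The closest precedent for our potential is the work of Lee and Oh [13]. They separate variance from inverse counts with a free parameter and absorb the variance into differences of squared values. They study a different algorithm without side observations, and their parameter is tuned inside the bonus. Squared values are also telescoped by Zhang et al. [18], and Ménard et al. [14] sum variances in the empirical MDP. What we add is to square the algorithm's own *lower* bound. It obeys the required empirical Bellman inequality by construction, so the gap and the variance can be moved to the true model together, in one step.

The supermartingale in Lemma 5 is a simple form of one due to Fan et al. [8]. Its use on a geometric grid is the stitching method of Howard et al. [9]. Multiplicative comparisons of expected and realized counts are standard [5]. The statement of Lemma 7 is the first of the four graph lemmas in [7], where it is proved by layering. We prove it by random sampling, in the manner of Clarkson and Shor [4] and of the probabilistic proof of the Caro–Wei bound [2].

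## 6 Conclusion

The mas-number bound follows from a bound on each certificate that does not involve the graph, together with a count of actual visits that does not involve value functions. To treat another feedback structure satisfying (1), it is enough to replace Lemma 4.

## Appendix A. Analysis of Optimistic Planning

For a pair $x$ and a step $h$, write $r=r(x)$, $P=P(x)$, $b=V_{h+1}^{\max}(x)$ and $g=V_{h+1}^\star\wedge b$. Let $O$ be the set of states outside the support of $P$. Only biased observations can land in $O$.

### A.1 High-Probability Arguments

Ville's inequality [15] states that a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$.

**Lemma 5.** *Let $Y_t\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. Fix $\theta\in(0,\frac12]$ and $a>0$. With probability at least $1-2e^{-a}$, all partial sums satisfy*

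$$\Big|\sum(Y_t-m_t)\Big|\le\theta\sum Y_t^2+\frac a\theta. \tag{2}$$

*In particular, if $Y_t\in[0,1]$, then with probability at least $1-2e^{-z}$ they satisfy*

$$\sum m_t\le\tfrac32\sum Y_t+2z,\qquad \sum Y_t\le2\sum m_t+4z. \tag{3}$$

*Proof.* We have $e^{y-y^2}\le1+y$ for $|y|\le\frac12$. Hence

$$\mathbb E\big[e^{\pm\theta Y_t-\theta^2Y_t^2}\mid\mathcal F_{t-1}\big]\le1\pm\theta m_t\le e^{\pm\theta m_t}.$$

Apply Ville's inequality to the two supermartingales $\exp\big(\pm\theta\sum(Y_t-m_t)-\theta^2\sum Y_t^2\big)$. For (3), take $\theta=\frac12$ and $a=z$, and use $Y_t^2\le Y_t$. ∎

**Lemma 6.** *There is an event $E$ of probability at least $1-\delta/2$ on which, for all episodes, all $x$ and $h$, and all functions $f\ge0$ on states,*

$$|\widehat r-r|\le3\phi\,\widehat\sigma_r+9\phi^2+(1+3\phi)\widehat\epsilon, \tag{4}$$

$$|(\widehat P-P)g|\le3\phi\,\widehat\sigma(g)+9b\phi^2+(1+3\phi)b\,\widehat\epsilon/2, \tag{5}$$

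$$|(\widehat P-P)f|\le\frac{\widehat Pf}{2H}+\|f\|_\infty\big(4\widehat SH\phi^2+\widehat\epsilon/2\big), \tag{6}$$

$$\widehat P(O)\le8\phi^2+\widehat\epsilon. \tag{7}$$

*Proof.* All four claims are trivial when $\phi>\frac12$. Otherwise $n\phi^2=0.52\,\ell_n$, so $z\le\ell_n\le2n\phi^2$ and $\phi\ge n^{-1/2}$. Fix $x$. We apply Lemma 5 along the time steps, with the conditioning of (1), and set $Y_t=0$ whenever $x$ is not observed.

*Claims (4) and (5).* Let $F\in[0,1]$ be the observed reward or $g(s')/b$, and put $\beta=\widehat\epsilon$ or $\beta=\widehat\epsilon/2$, respectively. Let $\mu$ be the mean of $F$ in the true MDP. Let $\widehat\mu$ and $\widehat\sigma^2$ be its empirical mean and variance, and put $D=|\widehat\mu-\mu|$.

For each $j\ge1$, apply (2) to $Y=F-\mu$ with $\theta=2^{-j}$ and $a=z+1.4\ln j$. If $\theta\ge\phi$, then $j\le\ln n$ and so $a\le\ell_n$. For these $\theta$, division by $n$ gives

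$$D\le\beta+\theta(\widehat\sigma^2+D^2)+2\phi^2/\theta .$$

Put $\tau=2\phi\vee\sqrt{\widehat\sigma^2+D^2}$, which is at most $1$. Choose the power of two $\theta$ in $[\phi/\tau,2\phi/\tau)\subseteq[\phi,1)$. Since $y+2/y\le3$ on $[1,2]$, we get $D\le\beta+3\phi\tau$. In particular $D\le\beta+3\phi$, so $\tau\le\widehat\sigma+\beta+3\phi$. Substituting this back gives

$$D\le3\phi\widehat\sigma+9\phi^2+(1+3\phi)\beta .$$

*Claim (6).* At most $2^{\widehat S+1}$ sets $A$ of states either contain $O$ or avoid it. For each of them, apply (2) to $Y=\mathbf 1\{s'\in A\}$ with $\theta=1/(2H)$ and $a=\widehat Sz$. This gives

$$|\widehat P(A)-P(A)|\le\frac{\widehat P(A)}{2H}+4\widehat SH\phi^2+\widehat\epsilon/2 .$$

For a given value of $P(A)$, this inequality confines $\widehat P(A)$ to an interval. It therefore holds for every $A$, since the sets $A\setminus O\subseteq A\subseteq A\cup O$ have equal $P$-measure. Integrate it over the level sets $A=\{f>y\}$ for $0\le y\le\|f\|_\infty$.

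*Claim (7).* Apply the second inequality of (3) to $Y=\mathbf 1\{s'\in O\}$.

Since $\sum_jj^{-1.4}\le3.5$, the three steps fail with probability at most $7(H+1)e^{-z}$, $8e^{-z}$ and $2e^{-z}$. Summing over $x$ gives $|\mathcal X|(7H+17)e^{-z}\le\delta/2$. ∎

### A.2 Correctness of the Value Bounds

*Proof of Lemma 2.* Fix an episode with policy $\pi$. We use backward induction on $h$, and mark functions at step $h+1$ with a prime. The case $h=H+1$ is trivial. Assuming the claim at $h+1$, we show that for every $x$,

$$|\widehat r-r|+|(\widehat P-P)f|\le\psi\qquad\text{for }f\in\{V_{h+1}^\pi,V_{h+1}^\star\}. \tag{8}$$

The left side is at most $H$, so we may assume $\widehat\epsilon\le1$. By induction, both $\overline V'\wedge b-g$ and $g-f\wedge b$ lie between $0$ and $W'\wedge b$. Standard deviation is a seminorm and does not increase under truncation. Therefore

$$3\phi\,\widehat\sigma(g)\le3\phi\,\widehat\sigma(\overline V')+3\phi\sqrt{b\widehat PW'}\le3\phi\,\widehat\sigma(\overline V')+\frac{\widehat PW'}{2H}+\frac92Hb\phi^2 .$$

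Now decompose
$$f=g-(g-f\wedge b)+(f-b)_+ .$$
The last term is at most $(H-b)\mathbf 1_O$. Apply (5), (6) and (7) to the three terms in turn, and add (4). The left side of (8) is then at most

$$3\phi\Big(\widehat\sigma_r+\widehat\sigma(\overline V')+\big(1+\tfrac b2\big)\widehat\epsilon\Big)+\Big(9+9b+\tfrac92Hb+4\widehat SHb+8H\Big)\phi^2+\frac{\widehat PW'}H+(H+1)\widehat\epsilon .$$

The coefficient of $\phi^2$ is at most $35\widehat SHb$, because $\widehat Sb\ge1$. Also $(1+\frac b2)\widehat\epsilon\le2H\sqrt{\widehat\epsilon}$. This proves (8).

Together with the induction hypothesis, (8) gives

$$\widehat r+\widehat P\,\underline V'-\psi\le Q_h^\pi(x)\le Q_h^\star(x)\le\widehat r+\widehat P\,\overline V'+\psi .$$

Clipping preserves these inequalities, since the two middle terms lie in $[0,Q_h^{\max}(x)]$. Evaluating at $\pi(s,h)$ gives $\underline V_h\le V_h^\pi$. Maximizing over actions gives $V_h^\star\le\overline V_h$. ∎

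### A.3 Tightness of the Value Bounds

*Proof of Lemma 3.* Fix episode $k$ and let $\Phi_h=W_h+\lambda\underline V_h^2$. Since $\lambda\underline V_h\le1$, we have $0\le W_h\le\Phi_h\le\overline V_h$. Put

$$\xi(x)=\big(1/\lambda+\widehat SHB\big)\big(\phi^2\wedge\tfrac1H\big)+H\widehat\epsilon .$$

Suppose that $\pi_k$ reaches $s$ at step $h$ with positive probability, and let $x=(s,\pi_k(s,h))$. We claim that

$$\Phi_h(s)\le e^{6/H}P\Phi'+2\lambda Hr+324\,\xi. \tag{9}$$

If $\phi^2\ge1/H$, this holds because $\Phi_h(s)\le B\le\xi$. So assume $\phi^2<1/H$. The successors of $x$ are also reachable, so $\Phi'\le B$ outside $O$, while $\Phi'\le H$ on $O$.

*Step 1: the square produces the empirical variance.* Let $v=\widehat\sigma_r^2+\widehat\sigma(\underline V')^2$. The update rule gives

$$W_h(s)\le\widehat PW'+2\psi,\qquad 0\le\underline V_h(s)\le\widehat r+\widehat P\,\underline V' .$$

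Square the second inequality and add $v$. Using $\widehat{r^2}\le\widehat r$, $\underline V'\le H-1$, and $\widehat r\le r+\psi$ from (8), we get

$$\underline V_h(s)^2+v\le\widehat P(\underline V'^{\,2})+\widehat{r^2}+2\widehat r\,\widehat P\,\underline V'\le\widehat P(\underline V'^{\,2})+2H(r+\psi).$$

Multiply by $\lambda\le1/H$ and add the bound on $W_h(s)$:

$$\Phi_h(s)+\lambda v\le\widehat P\Phi'+2\lambda Hr+4\psi. \tag{10}$$

*Step 2: this variance pays for the bonus.* We have $\overline V'=\underline V'+W'$ and $W'^2\le B\Phi'+H^2\mathbf 1_O$. With (7), this gives

$$\widehat\sigma_r+\widehat\sigma(\overline V')\le\sqrt{2v}+\sqrt{B\widehat P\Phi'}+3H\phi+H\sqrt{\widehat\epsilon}.$$

Insert this in the definition of $\psi$ and use

$$16\phi\sqrt{2v}\le\lambda v+\frac{128\phi^2}\lambda,\qquad 16\phi\sqrt{B\widehat P\Phi'}\le\frac{\widehat P\Phi'}H+64HB\phi^2,\qquad 2\phi\sqrt{\widehat\epsilon}\le\phi^2+\widehat\epsilon .$$

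Since $b\le B$ and $H\le1/\lambda$, we obtain $4\psi\le\lambda v+\frac5H\widehat P\Phi'+276\,\xi$. The term $\lambda v$ cancels in (10), leaving

$$\Phi_h(s)\le\big(1+\tfrac5H\big)\widehat P\Phi'+2\lambda Hr+276\,\xi. \tag{11}$$

*Step 3: pass to the true model.* We have $\Phi'\le\Phi'\wedge B+H\mathbf 1_O$. Apply (6) to the first term and (7) to the second. Since $(1-\frac1{2H})^{-1}\le1+\frac1H$, this gives

$$\widehat P\Phi'\le\big(1+\tfrac1H\big)P\Phi'+8\,\xi .$$

Substituting into (11) proves (9).

Finally, unroll (9) along $\pi_k$ from $s_{k,1}$, with the statistics held fixed:

$$c_k\le\Phi_1(s_{k,1})\le e^6\,\mathbb E^{\pi_k}\sum_{h=1}^H\big(2\lambda Hr(x_{k,h})+324\,\xi(x_{k,h})\big).$$

The expected rewards sum to $V_1^{\pi_k}(s_{k,1})$. The expected values of $\xi$ sum to at most $(1/\lambda+\widehat SHB)u_k+H^2\epsilon_{\max}$. ∎

## Appendix B. Counting Visits to Vertices of a Graph

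**Lemma 7.** *Let $y_1,\dots,y_m$ be a sequence of vertices in a directed graph with mas-number $M$. Put $I_t=\{i\le t:y_i=y_t\text{ or }y_i\to y_t\}$ and $d_t=|I_t|$. Then $\sum_t1/d_t\le M\ln(em)$.*

*Proof.* Mark each index independently with probability $p$. Keep $t$ if it is the only marked index in $I_t$. If $i<t$ are both kept, then $y_i\ne y_t$ and $y_i\not\to y_t$. The kept vertices are thus distinct, and all edges between them point backward in time, so there are at most $M$ of them. Taking expectations gives $\sum_tp(1-p)^{d_t-1}\le M$. Hence

$$\sum_t\frac1{d_t}=\int_0^1\sum_t(1-p)^{d_t-1}\,dp\le\int_0^{1/m}m\,dp+\int_{1/m}^1\frac Mp\,dp\le M\ln(em).\qquad∎$$

*Proof of Lemma 4.* Fix $\nu$ attaining $\bar M$. Let $N_k(x)$ count the steps before episode $k$ at which the agent played $x$ or an in-neighbor of $x$ in $G_{\ge\nu}$. For a fixed graph, this is just $n_k(x)$.

In general, consider $Y_k=(n_{k+1}(x)-n_k(x))/H\in[0,1]$. Condition on the earlier episodes and on $x_{k,1},\dots,x_{k,H}$. The policy does not change within an episode, so $G_k$ is independent of this information. The conditional mean of $Y_k$ is therefore $\frac1H\sum_hq(x_{k,h},x)$.

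Apply (3) to this sequence for each $x$. Apply it also to $(Z_k)$, with the conditioning that defines $u_k$. Except with probability $2(|\mathcal X|+1)e^{-z}\le\delta/2$, we have for all $k$, $x$ and $T$,

$$\nu N_k(x)\le\tfrac32n_k(x)+2Hz,\qquad \sum_{k\le T}u_k\le\tfrac32\sum_{k\le T}Z_k+2z. \tag{12}$$

Now fix $T$, write $\ell=\ell_{HT}$, and apply Lemma 7 in $G_{\ge\nu}$ to the $HT$ pairs played. Suppose that index $t$ is step $h$ of episode $k$, and let $n=n_k(x_{k,h})\le HT$. The current episode contributes at most $H$ indices to $I_t$. So (12) gives

$$\nu d_t\le\nu N_k(x_{k,h})+H\le3(n+H\ell).$$

It follows that

$$\phi(n)^2\wedge\frac1H\le\frac{\ell}{n\vee H\ell}\le\frac{2\ell}{n+H\ell}\le\frac{6\ell}{\nu d_t}.$$

Summing over $t$ with Lemma 7 yields $\sum_{k\le T}Z_k\le6\Lambda$. By (12), $\sum_{k\le T}u_k\le9\Lambda+2z\le11\Lambda$. ∎
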